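# A Fast Algorithm for Non-Stationary Online Learning with General Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a changing environment should predict almost as well as the best slowly drifting sequence of linear functions. For the squared loss, the last-step min-max algorithm of Moroshko and Crammer does so with a simple recursion. We show that the same rule can suffer linear regret under the logistic loss, and we develop an algorithm that works for every smooth, convex, mixable loss. Against sequences of norm at most $B$ and total squared drift $V$, its expected regret for scalar predictions is
$$O\Big(\log T\,\big[d\log(BT)+(dT^2V)^{1/3}\big]\Big).$$
It does not need to know $V$, and its time per round is polynomial in $d$ and $\log(BT)$. The drift term is optimal up to the factor $\log T$. Without drift we obtain online logistic regression with expected regret $O(d\log(BT)\log T)$ in total time $O(Td^2)+\mathrm{poly}(d,\log(BT))$. The bounds of earlier algorithms of this speed grow at least linearly with $B$. A deterministic version satisfies the same regret bounds on every sequence.

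## 1 Introduction

In online prediction a learner receives an input, predicts its label, and is charged a loss once the label is revealed. In many applications, such as predicting clicks or ratings, the relation between inputs and labels changes over time. The natural benchmark is then a sequence of linear functions that moves slowly.

Moroshko and Crammer [1] studied this problem for the squared loss. Their algorithm, LASER, makes the prediction that would be min-max optimal if the current round were the last. Its regret is of order $d\log T+(d^2T^2V)^{1/3}$, where $V$ is the sum of the squared steps of the benchmark. It inverts a matrix on every round and is tuned using $V$. They asked for an extension to general losses, for a faster algorithm, and for one that adapts to the drift.

The first two requests are hard to meet together, even for the logistic loss with no drift. Let $B$ bound the norm of the benchmark. Bayesian mixtures have regret logarithmic in $B$, but they sample from a posterior that depends on all past examples [5, 7, 8]. Recursive algorithms replace each loss by a quadratic lower bound. Since the logistic loss grows only linearly, such a bound has curvature $O(1/B)$, and the resulting guarantees are at least linear in $B$ [9, 10, 11]. The difference matters, because on nearly separable data $B$ scales as the inverse of the margin.

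We give an algorithm that has the speed of the recursive methods and, up to one factor of $\log T$, the regret of the Bayesian ones. For binary logistic regression without drift the comparison is as follows.

| Algorithm | Regret bound | Time per round |
|---|---|---|
| Online Newton step [4] | $de^{B}\log T$ | $d^2$ and a projection |
| Bayesian mixture [5, 7, 8] | $d\log(BT)$ | polynomial in $T$ |
| AIOLI [9] | $dB\log(BT)$ | $d^2+\log T$ |
| This paper, randomized | $d\log(BT)\log T$ | $d^2$, plus $\mathrm{poly}(d,\log BT)$ in total |
| This paper, deterministic | $d\log(BT)\log T$ | $\mathrm{poly}(d,\log BT)$, amortized |

To our knowledge, no earlier algorithm has both regret and time per round polylogarithmic in $B$ and $T$. Ours also handles drift of unknown size and vector-valued predictions, so it addresses all three questions of [1].

The algorithm bounds each loss from below by a function with a single kink. Unlike a quadratic bound, this one is valid on the whole space. The kinks determine an ellipsoid, which serves as the preconditioner of a gradient method. We show that each time the ellipsoid must be recomputed, the learner has earned a fixed credit against every competitor. After $O(d\log(BT))$ recomputations the credit pays for discarding the whole history. This keeps both the memory and the number of recomputations small.

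## 2 Problem Setting

On round $t=1,\dots,T$, with $T\ge2$, the learner receives $X_t\in\mathbb R^{K\times d}$ with $\|X_t\|_F\le1$. It predicts $\hat y_t\in\mathbb R^K$, receives a label $y_t$, and suffers $\hat\ell_t=\ell(\hat y_t,y_t)$. The setting of [1] is $K=1$ and $X_t=x_t^\top$. The regret and the total drift of a sequence $u_1,\dots,u_T\in\mathbb R^d$ are
$$R_T(\{u_t\})=\sum_{t=1}^T\big(\hat\ell_t-\ell(X_tu_t,y_t)\big),\qquad V=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|^2 .$$
We consider sequences with $\|u_t\|\le B$, for a known $B\ge1$, and make two assumptions on the loss.

**(A1)** Each $\ell(\cdot,y)$ is non-negative and convex, has a 1-Lipschitz gradient, and satisfies $\ell(0,y)\le\ell_0$.

**(A2)** The loss is mixable [3]. That is, for every finitely supported distribution $\pi$ on $\mathbb R^K$ we can compute a prediction $\mathrm{mix}(\pi)$ such that, for all $y$,
$$\ell(\mathrm{mix}(\pi),y)\le-\ln\sum_z\pi(z)e^{-\ell(z,y)} .$$

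Other smoothness and mixability constants reduce to this case by scaling the loss. Examples are the logistic loss $\ln(1+e^{-yz})$, the probit loss and the multiclass logistic loss, for which $\mathrm{mix}$ averages the predicted probabilities. The loss $\frac12(z-y)^2$ with $|y|\le1$ also qualifies [3]. Under (A2), Vovk's Aggregating Algorithm combines any $N$ algorithms at an additional loss of at most $\ln N$.

Throughout, $\|x\|_C=\sqrt{x^\top Cx}$ and
$$\Lambda=\ell_0+\ln(T+1),\qquad \Gamma_0=d\ln(1+TB^2).$$
Note that $\Lambda\ge1$ and $\Gamma_0\ge d$. Running times count real arithmetic operations and calls to $\ell$, $\nabla\ell$ and $\mathrm{mix}$. Expectations are over the learner's coins, for an arbitrary data sequence fixed in advance.

## 3 Algorithm

The direct extension of LASER predicts $\arg\min_{\hat y}\max_{y_t}[\ell(\hat y,y_t)-Q_t^*(y_t)]$, where
$$Q_t^*(y_t)=\min_{u_1,\dots,u_t}\Big[b\|u_1\|^2+c\sum_{s<t}\|u_{s+1}-u_s\|^2+\sum_{s\le t}\ell(X_su_s,y_s)\Big].\tag{1}$$
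This rule fails already in the stationary case $c=\infty$, as we prove in App. A.1.

**Proposition 1.** *Let $\ell$ be the logistic loss, $d=2$ and $c=\infty$. For every $b>0$ there is a sequence on which the last-step min-max predictor has regret at least $T/500-1$ against a fixed vector of norm at most $T^2$.*

We therefore keep the penalty in (1) and change the rest. We describe the algorithm for general feature matrices $\Phi_t\in\mathbb R^{K\times d'}$ and a fixed competitor $\theta\in\mathbb R^{d'}$, whose loss is $\ell_t(\theta)=\ell(\Phi_t\theta,y_t)$. Drift will enter in Sec. 4 through the choice of $\Phi_t$.

**Prediction.** The algorithm holds a weight vector $w_t$ and a matrix $\Sigma\succ0$. Let $z_t=\Phi_tw_t$, and choose $\delta_1,\dots,\delta_K\in\mathbb R^K$ with $\sum_k\delta_k\delta_k^\top=\Phi_t\Sigma\Phi_t^\top/256$. We call the $2K$ points $z_t\pm\delta_k$ *probes*. The prediction is
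$$\hat y_t=\mathrm{mix}(\pi_t),\tag{2}$$
where $\pi_t$ puts mass $1/(T+1)$ on $0$ and divides the rest equally among the probes.

**Update.** Once $y_t$ is known, abbreviate $\ell(z)=\ell(z,y_t)$, and for $p\in\mathbb R^K$ let
$$|p|=\Big(\sum_k(p^\top\delta_k)^2\Big)^{1/2}=\tfrac1{16}\|\Phi_t^\top p\|_\Sigma .$$
Let $z^*$ be a probe that maximizes $|\nabla\ell(z^*)-\nabla\ell(z_t)|$. Define
$$p=\tfrac12\big(\nabla\ell(z^*)+\nabla\ell(z_t)\big),\qquad q=\tfrac12\big(\nabla\ell(z^*)-\nabla\ell(z_t)\big),\qquad M=\ell(z_t)+3|q|,$$
$$\tau=\frac{2\Lambda}{\max\{M,2\Lambda\}},\qquad g_t=\tau\Phi_t^\top p,\qquad h_t=\tau\Phi_t^\top q.\tag{3}$$
The vector $g_t$ acts as a gradient, and $h_t$ is the direction of a kink.

**The model of the past.** With $\zeta$ uniform on $[-1,1]$, define the smoothed absolute value
$$\psi(x,s)=\mathbb E|x+s\zeta|=\begin{cases}(x^2+s^2)/(2s)&|x|<s,\\ |x|&|x|\ge s.\end{cases}$$
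It is convex, positively homogeneous, non-decreasing in $s\ge0$, and continuously differentiable for $s>0$. It satisfies $\psi(x,s)\ge s/2$.

In place of (1), the algorithm maintains a function of a center $\theta$ and a matrix $C\succ0$,
$$F(\theta,C)=F_0(\theta,C)+r^\top\theta+\text{const}+\sum_i\psi\big(h_i^\top\theta-o_i,\|h_i\|_C\big),\tag{4}$$
where, for a parameter $\mu>0$,
$$F_0(\theta,C)=\tfrac12\|\theta\|^2+\tfrac12\mathrm{Tr}(C-\mu I)-\tfrac\mu2\ln\det(C/\mu).$$
The terms of the sum in (4) are the stored kinks. Note that $\min F_0=0$.

Time is divided into *epochs*. An epoch starts from an approximate minimizer $(m,\Sigma)$ of $F$, and accumulates $G=\sum g_t$ and $H=\sum\|h_t\|_\Sigma$. Given a step parameter $\kappa$, its summary is
$$E(\theta,C)=G^\top(\theta-m)+\frac{\|G\|_\Sigma^2}{2\kappa}-\frac38H+\sum_{t\in\text{epoch}}\psi\big(h_t^\top(\theta-w_t),\|h_t\|_C\big).\tag{5}$$
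The *sampled* summary $\tilde E$ keeps one term of the last sum, or none if $H=0$. It picks round $t$ with probability $\|h_t\|_\Sigma/H$ and multiplies $h_t$ by $H/\|h_t\|_\Sigma$. By homogeneity, $\mathbb E\tilde E=E$ pointwise. The draw is made online by reservoir sampling.

We call the algorithm PRISM, for probing regressor with a smoothed model. Fig. 1 summarizes it.

---

**Parameters:** $T$, a bound $\Gamma\ge1$, and a mode (*full* or *sampled*).

**Initialize:** $n=\lceil264\,\Gamma\rceil$ and $\kappa_0=768K\Lambda$.

**For** phases $j=0,1,\dots$, until the data end:

- Set $\kappa=2^j\kappa_0$, $\mu=32\kappa$ and $F=F_0$.
- Run $n$ epochs, each consisting of three steps.
  1. *Refit.* Find $(m,\Sigma)$ with $F(m,\Sigma)\le\min F+\kappa/2500$. Set $G=0$ and $H=0$.
  2. While $\|G\|_\Sigma+H/2<\kappa$:
     - Receive $\Phi_t$, set $w_t=m-\Sigma G/\kappa$, and predict by (2).
     - Receive $y_t$ and compute $g_t,h_t$ by (3).
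     - Add $g_t$ to $G$ and $\|h_t\|_\Sigma$ to $H$.
  3. Add $E$ (full mode) or $\tilde E$ (sampled mode) to $F$.

*Figure 1: The PRISM algorithm.*

---

## 4 Analysis

We begin with a single round.

**Lemma 2.** *We have $\hat\ell_t\le\Lambda$ and $\|g_t\|_\Sigma+\frac12\|h_t\|_\Sigma\le\kappa_0/8$. Moreover, for every $\theta$,*
$$\ell_t(\theta)-\hat\ell_t+\frac1T\ \ge\ g_t^\top(\theta-w_t)+\frac{\|g_t\|_\Sigma^2}{2\kappa_0}+\big|h_t^\top(\theta-w_t)\big|-\frac38\|h_t\|_\Sigma .$$

*Proof.* The mass at $0$ in (2) gives $\hat\ell_t\le\Lambda$.

For a probe $z'$, convexity gives $\ell(z')\le\ell(z_t)+\nabla\ell(z')^\top(z'-z_t)$. By the choice of $z^*$,
$$|\nabla\ell(z')-p|\le|\nabla\ell(z')-\nabla\ell(z_t)|+|q|\le3|q| .$$
Hence
$$0\le\ell(z_t\pm\delta_k)\le M\pm p^\top\delta_k.\tag{6}$$
In particular $(p^\top\delta_k)^2\le M^2$. Since $\tau M\le2\Lambda$, we get $\|g_t\|_\Sigma\le32\sqrt K\Lambda$ and $\|h_t\|_\Sigma\le32\Lambda/3$. This proves the second claim.

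Next we show that
$$\tau M\ge\hat\ell_t-\frac1T+\frac{\|g_t\|_\Sigma^2}{2\kappa_0}.\tag{7}$$
If $\tau<1$, the left side is $2\Lambda$ and the right side is at most $\Lambda+2\Lambda/3$. If $\tau=1$, then (A2), (6) and Jensen's inequality give
$$\hat\ell_t\le\frac1T+M-\frac1K\sum_k\ln\cosh(p^\top\delta_k).$$
Integrating $\tanh x\ge x/(1+x)$ over $x\ge0$ shows that $\ln\cosh x\ge x^2/(6\Lambda)$ on $[-2\Lambda,2\Lambda]$. The subtracted term is therefore at least $|p|^2/(6K\Lambda)=\|g_t\|_\Sigma^2/(2\kappa_0)$, which proves (7).

Finally, the tangent at $z_t$ gives $\ell(z)\ge\ell(z_t)+(p-q)^\top(z-z_t)$. Using this at $z^*$, the tangent at $z^*$ gives
$$\ell(z)\ge\ell(z^*)+(p+q)^\top(z-z^*)\ge\ell(z_t)+(p+q)^\top(z-z_t)-2|q| .$$
Together they imply
$$\ell(z)\ge M-5|q|+p^\top(z-z_t)+\max_\pm\big\{\pm q^\top(z-z_t)\big\}.$$
Put $z=\Phi_t\theta$, multiply by $\tau$, and use $\ell\ge\tau\ell$. The claim follows from (7) and $5\tau|q|=\frac5{16}\|h_t\|_\Sigma$. ∎

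Summing over an epoch shows that its summary underestimates the learner's advantage, up to a smoothing error.

**Lemma 3.** *For every epoch, complete or not, and all $\theta$ and $C\succ0$,*
$$E(\theta,C)\le\sum_{t\in\text{epoch}}\Big[\ell_t(\theta)-\hat\ell_t+\frac1T+\frac16\mathrm{Tr}(\Phi_tC\Phi_t^\top)\Big].$$

*Proof.* Apply Lemma 2 at $\theta+\zeta\,Ch_t/\|h_t\|_C$, or at $\theta$ if $h_t=0$, and average over $\zeta$. The absolute value becomes $\psi(h_t^\top(\theta-w_t),\|h_t\|_C)$. By smoothness and $\mathbb E\zeta^2=1/3$, the loss grows by at most
$$\frac{\|\Phi_tCh_t\|^2}{6\|h_t\|_C^2}\le\frac16\mathrm{Tr}(\Phi_tC\Phi_t^\top).$$
Let $G_t$ be the value of $G$ after round $t$. Since $w_t=m-\Sigma G_{t-1}/\kappa$,
$$g_t^\top(\theta-w_t)+\frac{\|g_t\|_\Sigma^2}{2\kappa}=g_t^\top(\theta-m)+\frac{\|G_t\|_\Sigma^2-\|G_{t-1}\|_\Sigma^2}{2\kappa}.$$
Sum over the epoch and use $\kappa\ge\kappa_0$. ∎

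We now turn to the geometry of $F$. It tends to infinity as $\theta$ or $C$ becomes unbounded or $C$ becomes singular, so it has a minimizer $(m_*,A^2)$ with $A\succ0$. Every pair $(\theta,C)$ can be written uniquely as
$$\theta=m_*+Av,\qquad C=A(I+S)^2A,$$
with $S$ symmetric and $S\succ-I$. Put $N(\theta,C)=(\|v\|^2+\|S\|_F^2)^{1/2}$. Then for every vector $x$,
$$|x^\top(\theta-m_*)|\le N\|Ax\|,\qquad\big|\,\|x\|_C-\|Ax\|\,\big|\le N\|Ax\|.\tag{8}$$

The next lemma is the center of the analysis. It says that the optimal ellipsoid measures the cost of moving away from the minimizer, with a constant that depends neither on the dimension nor on the kinks.

**Lemma 4.** *Every function of the form (4) satisfies*
$$F(\theta,C)\ge\min F+\frac\mu8\min\{N^2,N/2\},\qquad N=N(\theta,C).$$

*Proof.* Terms with $h_i=0$ are constant and can be ignored. Let
$$s_i=\|Ah_i\|,\qquad a_i=Ah_i/s_i,\qquad \xi_i=(h_i^\top m_*-o_i)/s_i .$$
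Write $\alpha_i=a_i^\top v$ and $\rho_i=\|(I+S)a_i\|-1$. Since $a_i$ is a unit vector, $\rho_i\ge a_i^\top Sa_i$ and $|\rho_i|\le\|Sa_i\|$. Up to an affine function of $v$, the function $F$ equals
$$\tfrac12v^\top A^2v+\tfrac12\mathrm{Tr}\big(A^2(I+S)^2\big)-\mu\ln\det(I+S)+\sum_is_i\,\psi(\xi_i+\alpha_i,1+\rho_i).$$
Each term is convex in $(v,S)$, and the gradient of $F$ vanishes at the origin. Its $S$-component gives
$$A^2+\sum_i\omega_ia_ia_i^\top=\mu I,\qquad\omega_i=\tfrac12s_i(1-\xi_i^2)_+.\tag{9}$$

Assume first that $N\le1/2$. The difference $F-\min F$ is the sum of the excesses of the terms over their linearizations at the origin. The first term has excess $\frac12v^\top A^2v$, and the second has non-negative excess. The third has excess at least $\frac\mu3\|S\|_F^2$, because $x-\ln(1+x)\ge x^2/3$ for $|x|\le1/2$.

Consider a kink with $|\xi|<1$, dropping the index. Put $x=\xi+\alpha$, $s'=1+\rho$ and $\Delta=x-\xi s'=\alpha-\xi\rho$. Then $s'\le3/2$ and $|\Delta|\le1$. The tangent plane of $\psi$ at $(\xi,1)$ is $\xi x+\frac12(1-\xi^2)s'$. There are three cases for the excess of $\psi(x,s')$ over it.

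- If $|x|\le s'$, the excess is $\Delta^2/(2s')\ge\Delta^2/3$.
- If $x>s'$, it is $\frac12(1-\xi)(\Delta+x-s')\ge\frac12(1-\xi)|\Delta|$.
- If $x<-s'$, by symmetry it is at least $\frac12(1+\xi)|\Delta|$.

In all cases it is at least $\frac14(1-\xi^2)\Delta^2$. As $\rho_i\ge a_i^\top Sa_i$, the excess of kink $i$ is at least
$$\frac{\omega_i}2(\alpha_i-\xi_i\rho_i)^2\ge\frac{\omega_i}2\Big(\frac{\alpha_i^2}4-\frac{\rho_i^2}3\Big).$$
This bound also holds when $|\xi_i|\ge1$, since then $\omega_i=0$.

By (9), $v^\top A^2v+\sum_i\omega_i\alpha_i^2=\mu\|v\|^2$ and $\sum_i\omega_i\rho_i^2\le\mu\|S\|_F^2$. Therefore
$$F-\min F\ge\frac\mu8\|v\|^2+\frac\mu6\|S\|_F^2\ge\frac\mu8N^2 .$$
The case $N>1/2$ follows by convexity along the segment to the origin. ∎

As a consequence, every complete epoch raises the minimum of $F$ by a fixed amount.

**Lemma 5.** *For a complete epoch, $\min(F+E)\ge\min F+\kappa/8$, and the same holds for every outcome of $\tilde E$. For an incomplete epoch, $\min(F+E)\ge\min F-3\kappa/32$.*

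*Proof.* Let $\Pi=\|G\|_\Sigma+H/2$. Lemma 2 and the stopping rule give $\Pi\le9\kappa/8$.

Since $\mu/8=4\kappa$, Lemma 4 and the accuracy of the refit give $N(m,\Sigma)\le0.01$. Fix $(\theta,C)$, and let $N=N(\theta,C)$ and $\epsilon=(N+0.01)/0.99$. Applying (8) to both pairs gives, for all $x$,
$$\|x\|_\Sigma\ge0.99\|Ax\|,\qquad|x^\top(\theta-m)|\le\epsilon\|x\|_\Sigma,\qquad\|x\|_C\ge(1-\epsilon)\|x\|_\Sigma.\tag{10}$$
In both $E$ and $\tilde E$, the $\Sigma$-norms of the kink directions sum to $H$. As $\psi(x,s)\ge s/2$, the kinks contribute at least $(1-\epsilon)H/2$. Thus both summaries are at least
$$\frac{\|G\|_\Sigma^2}{2\kappa}+\frac H8-\epsilon\Pi,\qquad\text{where}\quad\epsilon\Pi\le1.14\,\kappa\,(N+0.01).$$
For all $N\ge0$,
$$4\min\{N^2,N/2\}-1.14(N+0.01)\ge-\frac{1.14^2}{16}-0.0114\ge-\frac3{32}.$$
By Lemma 4, the minimum therefore increases by at least $\|G\|_\Sigma^2/(2\kappa)+H/8-3\kappa/32$. This proves the claim for incomplete epochs.

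For a complete epoch, $\Pi\ge\kappa$. Since $x^2/(2\kappa)\ge x/4-\kappa/32$, the increase is at least $\Pi/4-\kappa/8\ge\kappa/8$. ∎

We can now bound the cumulative loss.

**Theorem 6.** *Run PRISM for at most $T$ rounds, on features with $\ln\det(I+\sum_t\Phi_t^\top\Phi_t)\le\Gamma$. In full mode, for every $\theta$,*
$$\sum_t\hat\ell_t\le\sum_t\ell_t(\theta)+\Lambda\|\theta\|^2+17\kappa_0\Gamma+1 .$$
*In sampled mode the bound holds in expectation, and at most $n$ kinks are stored. In both modes there are at most $n\log_2T$ refits.*

*Proof.* Let phases $0,\dots,J-1$ be complete, and let phase $J$ be incomplete and possibly empty. Write $\kappa_j=2^j\kappa_0$. By Lemma 2, a complete epoch of phase $j$ lasts at least $2^{j+3}$ rounds. Hence $J+1\le\log_2T\le2\Lambda$, which also bounds the number of refits.

Let $C_j=32\kappa_j(I+\sum_t\Phi_t^\top\Phi_t)^{-1}$, where the sum is over the whole run. In phase $j$,
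$$F_0(\theta,C_j)\le\tfrac12\|\theta\|^2-\tfrac12\sum_t\mathrm{Tr}(\Phi_tC_j\Phi_t^\top)+16\kappa_j\Gamma .$$
Let $F^{(j)}$ be the model at the end of phase $j$. For $j=J$, include in it the exact summary of the last, incomplete epoch. Let $T_j$ be the length of the phase. In full mode, Lemma 3 gives
$$\min F^{(j)}\le F^{(j)}(\theta,C_j)\le\tfrac12\|\theta\|^2+16\kappa_j\Gamma+\frac{T_j}T-\sum_{t\in\text{phase }j}\big(\hat\ell_t-\ell_t(\theta)\big).\tag{11}$$
By Lemma 5, $\min F^{(j)}\ge n\kappa_j/8\ge33\kappa_j\Gamma$ for $j<J$, and $\min F^{(J)}\ge-\kappa_J\Gamma$. Summing (11) over the phases, the regret is at most
$$\frac{J+1}2\|\theta\|^2+1+17\Gamma\Big(\kappa_J-\sum_{j<J}\kappa_j\Big).$$
The last parenthesis equals $\kappa_0$, which proves the bound.

In sampled mode, Lemma 5 holds for every outcome. The right side of (11) gains the term $\tilde E(\theta,C_j)-E(\theta,C_j)$ for each complete epoch of phase $j$. The draw made in an epoch does not affect that epoch's predictions, and $\theta$ and $C_j$ are not random. Each such term therefore has mean zero given the earlier draws. There are at most $T$ terms, so their sum has mean zero. ∎

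To handle drift, consider a window of rounds numbered $1,\dots,W$, and set
$$\theta=\big(\sqrt b\,u_1,\ \sqrt c\,(u_2-u_1),\dots,\sqrt c\,(u_W-u_{W-1})\big),$$
$$\Phi_t=\big(X_t/\sqrt b,\ \underbrace{X_t/\sqrt c,\dots,X_t/\sqrt c}_{t-1},\ 0,\dots,0\big).\tag{12}$$
Then $\Phi_t\theta=X_tu_t$, and $\|\theta\|^2$ is the penalty in (1). The next lemma, proved in App. A.2 from the recursion of LASER, bounds the determinant. Its second term grows as $\sqrt d$, where the corresponding estimate in [1] grows as $d$.

**Lemma 7.** *If $bd\le1$, the features (12) satisfy*
$$\ln\det\Big(I+\sum_{t\le W}\Phi_t^\top\Phi_t\Big)\le d\ln\Big(1+\frac W{bd}\Big)+W\sqrt{\frac{2d}c}.$$

Combining the two gives our main result. Define
$$\mathcal B(V)=K\Lambda\Big(\Gamma_0+(dT^2V)^{1/3}\Big).$$

**Theorem 8.** *Assume (A1) and (A2), and let $0\le\bar V\le T/d$. There is an algorithm with the following properties.*

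1. *Every sequence with $\|u_t\|\le B$ and total drift $V\le\bar V$ satisfies $\mathbb E\,R_T(\{u_t\})=O(\mathcal B(V))$. With $\bar V=T/d$, this holds for every $V$.*
2. *Apart from refits, a round takes $O(K(\Gamma_0+K)^2\log T)$ operations.*
3. *There are $O(\mathcal B(\bar V))$ refits in total and $O(\log T)$ in any one round. Each takes $\mathrm{poly}(\Gamma_0)$ operations.*

*In full mode the algorithm is deterministic, runs in polynomial time, and satisfies the regret bound on every sequence.*

*Proof.* For a power of two $W$, restart PRISM every $W$ rounds, using the features (12) with
$$b=\frac1{dB^2},\qquad c=\frac{2dW^2}{\Gamma_0^2},\qquad\Gamma=2\Gamma_0 .$$
A window has at most $\min\{W,T\}$ rounds, so Lemma 7 justifies this $\Gamma$. Summing Theorem 6 over the windows bounds the expected regret of this copy by
$$O\Big(K\Lambda\Gamma_0\Big\lceil\frac TW\Big\rceil\Big)+\frac{2\Lambda dW^2V}{\Gamma_0^2}.\tag{13}$$

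For $V\le T/d$, let $W(V)$ be the least power of two that is at least $\min\{T,\Gamma_0(T/(dV))^{1/3}\}$. This minimum is at least $1$, so $W(V)$ is within a factor of two of it. Hence (13) is $O(\mathcal B(V))$ at $W=W(V)$.

Run one copy for each power of two between $W(\bar V)$ and $W(0)$, and combine these $O(\log T)$ copies with the Aggregating Algorithm. This proves the first claim for $V\le\bar V$. For $V>T/d$ it holds because each copy has loss at most $\Lambda T\le\mathcal B(V)$.

The number of refits is at most $n\log_2T\sum_W\lceil T/W\rceil=O(\mathcal B(\bar V))$. The operation counts are established in Sec. 5. ∎

Without drift, a single copy with $\Phi_t=BX_t$, $\theta=u/B$ and $\Gamma=\Gamma_0$ is enough. Theorem 6 and Sec. 5 then give the following.

**Corollary 9.** *Against a fixed vector of norm at most $B$, sampled PRISM has expected regret $O(K\Lambda\Gamma_0)$ and total running time $O(T(Kd^2+K^3))+\mathrm{poly}(\Gamma_0)$. Full PRISM satisfies this regret bound on every sequence, in total time $T\cdot\mathrm{poly}(K,\Gamma_0)$.*

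We add three comments.

First, the binary logistic loss gives the last two rows of the table in Sec. 1. For $K$ classes and $d_0$ features, take $X_t=I_K\otimes x_t^\top/\sqrt K$ and multiply $B$ by $\sqrt K$. The regret is then $O(K^2d_0\log(KBT)\log(KT))$.

Second, for $K=1$ the bound is close to optimal. Lower bounds of order $d\log B$ and $d\log T$ are known in suitable ranges of the parameters [7, 12]. App. A.3 shows that the drift term is also necessary.

**Proposition 10.** *Let $\ell$ be the logistic loss, $B\ge\sqrt d$ and $512d^2/T^2\le V\le T/d$. Every algorithm has expected regret at least $(dT^2V)^{1/3}/512$ on some data sequence, against some competitor with drift at most $V$.*

Third, much recent work measures drift by the path length $P=\sum_t\|u_{t+1}-u_t\|$. Corollary 9 gives a fast algorithm for that measure too. The reduction is in App. A.4.

**Corollary 11.** *Let $\mathcal I=K\Lambda^2\Gamma_0$. An algorithm using $\mathrm{poly}(K,\Gamma_0)$ time per round has expected regret $O(\mathcal I+(\mathcal I^2TP^2)^{1/3})$ against every sequence with $\|u_t\|\le B$ and $P\le T/\mathcal I$.*

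## 5 Running Time

The cost has two parts, the rounds and the refits.

**Rounds.** When $\Phi_t=BX_t$, we store $\Sigma$ explicitly. Steps (2) and (3) then take $O(Kd^2+K^3)$ operations, and no $d\times d$ matrix is inverted between refits.

The features (12) have dimension $dW$, but in sampled mode they are never formed. For $s\le t$,
$$\Phi_t\Phi_s^\top=\sigma_sX_tX_s^\top,\qquad\sigma_s=1/b+(s-1)/c .$$
The algorithm holds at most $n+3$ vectors: $r$, $G$, the stored kink directions and the reservoir candidate. Each has the form $a=\sum_s\Phi_s^\top e_s$, with the sum over past rounds. Hence $\Phi_ta=X_t\bar a$, where $\bar a=\sum_s\sigma_sX_s^\top e_s\in\mathbb R^d$.

We store the short vectors $\bar a$ and the Gram matrix of the vectors $a$. The proof of Lemma 12 below produces $m$ as a combination of $r$ and the kink directions, and $\Sigma-\mu I$ as a combination of outer products of the kink directions. All quantities in Fig. 1 can thus be computed, and the stored data updated, in $O(K(n+K)^2)$ operations. Here we use $d\le n$.

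**Refits.** A refit is a convex program that does not involve the loss function.

**Lemma 12.** *Suppose that $F$ has $k$ kinks, whose directions lie in a subspace $U$ of dimension $e$. Given the coordinates in $U$ of these directions and of the projection of $r$, a refit takes $(k+1)\,\mathrm{poly}(e,n)$ operations.*

*Proof.* Replace $C$ by its block-diagonal part with respect to $U$ and $U^\perp$. This leaves the trace and the kinks unchanged, and by Fischer's inequality it does not decrease the determinant. On $U^\perp$ the optimum is $\theta=-r$ and $C=\mu I$. On $U$, the function $F$ is convex in $(\theta,C^{1/2})$.

We next locate the minimizer $(m_*,A^2)$. Let $Z=\sqrt\mu+\|r\|+\sum_i\|h_i\|$. Stationarity in $\theta$ gives $\|m_*\|\le Z$, and (9) gives $A\preceq\sqrt\mu I$. If $x$ is a unit eigenvector of $A$ with eigenvalue $\lambda$, then (9) also gives
$$\mu\le\lambda^2+\sum_is_i|a_i^\top x|=\lambda^2+\lambda\sum_i|h_i^\top x|\le\lambda Z .$$
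So $A\succeq(\mu/Z)I$. By (10), an epoch increases $Z$ by at most
$$\frac Z{0.99\mu}\big(\|G\|_\Sigma+H\big)\le\frac Z{0.99\mu}\cdot\frac{9\kappa}4\le0.1Z .$$
Hence $Z\le1.1^n\sqrt\mu$ throughout a phase.

Divide $\theta$ and $C^{1/2}$ by $\sqrt\mu$, and $F$ by $\mu$. The minimizer now lies in the convex body
$$\big\{\|\theta\|\le1.1^n,\ \ 1.1^{-n}I\preceq C^{1/2}\preceq2I\big\},$$
which contains a ball of radius $1/2$. Its diameter, and the variation of $F$ on it, are at most $\mathrm{poly}(e)\,2^{O(n)}$. The required accuracy is an absolute constant.

In dimension $D$, the ellipsoid method needs $O(D^2\log(\varrho\varpi))$ steps, where $\varrho$ is the ratio of the outer to the inner radius and $\varpi$ is the ratio of the variation to the accuracy [13, Thm. 2.4]. Here $D=O(e^2)$, and each step costs $(k+1)\,\mathrm{poly}(e)$. ∎

In sampled mode $e,k\le n=O(\Gamma_0)$, and the coordinates are obtained from the stored Gram matrix. In full mode $k\le T$, with $e\le d$ in Corollary 9 and $e\le T$ in Theorem 8. This gives all the stated running times.

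## 6 Related Work

The last-step min-max principle is due to Forster [2] and to Takimoto and Warmuth [14]. Its extension to drift, the penalty in (1), and the recursion used in Lemma 7 come from [1]. For the logistic loss, Mourtada and Gaïffas [15] proved good risk bounds for the last-step rule on independent data. Proposition 1 concerns adversarial data. Representing drift by an enlarged feature space, as in (12), goes back at least to Busuttil and Kalnishkan [16], and was developed in general by Jacobsen et al. [17].

For logistic regression, Hazan et al. [18] showed that proper algorithms cannot have regret $\mathrm{poly}(B)\log T$. Kakade and Ng [5] analyzed Bayesian mixtures. Foster et al. [7] showed that improper mixtures have logarithmic dependence on $B$, gave a polynomial-time implementation, and asked for a practical one. Sampling has since been made faster [8], but its cost per round remains polynomial in $T$. The algorithms of [9, 10, 11] are fast and have bounds polynomial in $B$. Theorem 6 has the shape of the Gaussian-process bound of Kakade et al. [6], which is attained by exact Bayesian prediction and does not have our factor $\Lambda$.

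With drift, Zhang et al. [19] obtained regret $\tilde O(d+dT^{1/3}P^{2/3})$ for mixable losses, and left the computational cost for the logistic loss to future work. Corollary 11 addresses that question. Xie et al. [20] analyzed discounted second-order methods, with square-root dependence on a path-type quantity. For exp-concave losses, Wang et al. [21] and Li et al. [22] improved the dimension factor to $d^{2/3}$ and $d^{1/3}$, respectively. These two results depend on the exp-concavity constant, which is $e^{-B}$ for the logistic loss. The use of unbiased random competitors in App. A.4 follows [21].

Several of our tools have older relatives. The probes resemble the sigma points of the unscented Kalman filter [23]. The function (4) is an analogue of the Gaussian variational objective, whose convexity in a square root of the covariance is known [24]. It can also be read as a soft version of the method of inscribed ellipsoids [25]. Jézéquel et al. [26] used a log-determinant potential in place of integration for portfolio selection.

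## 7 Summary and Conclusions

We showed that the last-step min-max rule does not carry over to the logistic loss. We then gave an algorithm that tracks a drifting linear predictor under any loss satisfying (A1) and (A2). It adapts to the amount of drift, depends only logarithmically on the norm of the competitor, and stores a number of kinks nearly linear in the dimension. For scalar predictions, long horizons and sufficiently small $\bar V/T$, its amortized cost is $\tilde O(d^2)$ per round.

Some gaps remain. The regret exceeds that of exact Bayesian prediction by a factor of $\log T$, and by a further factor of $K$ for vector predictions. The fastest version is analyzed in expectation for sequences fixed in advance, while the deterministic version stores a kink for every round of a phase. We did not optimize the constants or the polynomial cost of a refit, and we report no experiments.

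## A Proofs

### A.1 Proof of Proposition 1

The min-max prediction equalizes the two labels, so it gives $y$ a probability proportional to $e^{-Q_t^*(y)}$. All our labels are $+1$, and the loss on round $t$ is
$$\ln\big(1+e^{Q_t^*(+1)-Q_t^*(-1)}\big).$$

Suppose $b\le T^{-2}$, and let $x_t=(1,-t/T)/\sqrt2$. The vector $\sqrt2\,(t,T)$ has score $t-s$ on $x_s$. Hence
$$Q_t^*(-1)\le4+\sum_{k\ge1}e^{-k}+\ln2\le6 .$$
As $Q_t^*(+1)\ge0$, every round costs at least $\ln(1+e^{-6})\ge1/500$. The vector $\sqrt2\,(\ln T,0)$ has total loss at most $1$.

Suppose $b>T^{-2}$, and let $x_t=(T^{-2},0)$. A score $z$ then incurs a penalty of at least $T^2z^2$, and $\ell(z,y)\ge\ln2-|z|/2$. So both values $Q_t^*(\pm1)$ lie in $[t\ln2-\frac1{16},\,t\ln2]$, and every round costs more than $0.66$. The vector $(T^2,0)$ loses less than $0.32$ per round. ∎

### A.2 Proof of Lemma 7

In the variables $u_t$, the quadratic form of $I+\sum_t\Phi_t^\top\Phi_t$ is
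$$b\|u_1\|^2+c\sum_t\|u_{t+1}-u_t\|^2+\sum_t\|X_tu_t\|^2 .$$
Eliminate $u_1,u_2,\dots$ in turn, as in [1]. The block pivots are $D_t+cI$ for $t<W$, followed by $D_W$, where
$$D_1=bI+X_1^\top X_1,\qquad D_{t+1}=(D_t^{-1}+c^{-1}I)^{-1}+X_{t+1}^\top X_{t+1}.$$
Returning to the variables $\theta$ divides the determinant by $b^dc^{d(W-1)}$. The quantity to be bounded is therefore
$$\ln\det(D_W/b)+\sum_{t<W}\sum_i\ln(1+\lambda_{ti}/c),$$
where the $\lambda_{ti}$ are the eigenvalues of $D_t$. Taking traces in the recursion and summing gives
$$\mathrm{Tr}\,D_W+\sum_{t<W}\sum_i\frac{\lambda_{ti}^2}{c+\lambda_{ti}}\le bd+W\le2W .$$
By the AM–GM inequality, $\ln\det(D_W/b)\le d\ln(1+W/(bd))$. By $\ln(1+x)\le x/\sqrt{1+x}$ and Cauchy–Schwarz,
$$\sum_{t<W}\sum_i\ln(1+\lambda_{ti}/c)\le\sum_{t<W}\sum_i\frac{\lambda_{ti}}{\sqrt{c(c+\lambda_{ti})}}\le\sqrt{\frac{dW\cdot2W}c}.\qquad∎$$

### A.3 Proof of Proposition 10

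Let $k=\lceil(T/(dV))^{1/3}\rceil$ and $W=4kd$. The assumptions give $k\le2(T/(dV))^{1/3}$ and $W\le T$. Let the inputs cycle through the standard basis, and let the labels be independent uniform signs. Every algorithm has expected loss at least $\ln2$ per round.

In each complete block of $W$ rounds, number the rounds $j=1,\dots,W$ and put $\beta_j=2\min\{j,W-j\}/W$. Let $S_i$ be the sum of $\beta_jy_j$ over the rounds whose input is the $i$th basis vector. With $a=1/(4\sqrt k)$, give the competitor the coordinates $a\beta_j\,\mathrm{sign}(S_i)$. After the last complete block, set it to zero. Its norm is at most $\sqrt d$, and its drift is at most
$$\frac{4Tda^2}{W^2}=\frac T{64k^3d}\le V .$$

Each coordinate is queried $4k$ times in a block, at least $2k$ of them with $\beta_j\ge1/2$. Khintchine's inequality, $\mathbb E|\sum\beta_jy_j|\ge(\frac12\sum\beta_j^2)^{1/2}$, gives $\mathbb E|S_i|\ge\sqrt k/2$. Since $\ell(z,y)\le\ln2-yz/2+z^2/8$, the expected regret per coordinate and block is at least
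$$a\sqrt k/4-a^2k/2=1/32 .$$
The total is at least $\lfloor T/W\rfloor d/32\ge T/(256k)\ge(dT^2V)^{1/3}/512$. Some label sequence attains this average. ∎

### A.4 Proof of Corollary 11

Run the algorithm of Corollary 9, with radius $2B$, on every dyadic interval. There are $O(T)$ copies, of which $O(\log T)$ are active at a time. The Aggregating Algorithm for specialists loses at most the logarithm of the number of copies against each copy, over the rounds in which that copy is active [27]. Every interval is a disjoint union of $O(\log T)$ dyadic ones. So on every interval, the expected regret against any vector of norm at most $2B$ is $O(\mathcal I)$. This settles the case $P=0$.

Otherwise let $\rho=(\mathcal IP/T)^{1/3}\le1$. Greedily cut the horizon into at most $1+P/\rho$ blocks, each of internal path length at most $\rho$. In a block that starts at $s$, pick an internal step $i$ with probability $\|u_{i+1}-u_i\|/\rho$, and set
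$$\tilde u_t=u_s+\rho\,\mathbf 1\{t>i\}\frac{u_{i+1}-u_i}{\|u_{i+1}-u_i\|}.$$
With the remaining probability, set $\tilde u_t=u_s$ throughout the block.

Then $\|\tilde u_t\|\le2B$, $\mathbb E\tilde u_t=u_t$ and $\mathbb E\|\tilde u_t-u_t\|^2\le\rho^2$. By smoothness, the expected loss of $\{\tilde u_t\}$ exceeds that of $\{u_t\}$ by at most $T\rho^2/2$. The new sequence has at most $2+2P/\rho$ constant pieces. The expected regret is therefore $O(\mathcal I+\mathcal IP/\rho+T\rho^2)$, which is the stated bound. ∎

## References

[1] E. Moroshko and K. Crammer. A last-step regression algorithm for non-stationary online learning. *AISTATS*, 2013. arXiv:1303.3754.

[2] J. Forster. On relative loss bounds in generalized linear regression. *FCT*, 1999.

[3] V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.

[4] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

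[5] S. Kakade and A. Ng. Online bounds for Bayesian algorithms. *NIPS*, 2004.

[6] S. Kakade, M. Seeger and D. Foster. Worst-case bounds for Gaussian process models. *NIPS*, 2005.

[7] D. J. Foster, S. Kale, H. Luo, M. Mohri and K. Sridharan. Logistic regression: the importance of being improper. *COLT*, 2018.

[8] F. Di Gennaro, S. Chakraborty and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. 2026.

[9] R. Jézéquel, P. Gaillard and A. Rudi. Efficient improper learning for online logistic regression. *COLT*, 2020.

[10] R. Jézéquel, P. Gaillard and A. Rudi. Mixability made efficient: fast online multiclass logistic regression. *NeurIPS*, 2021.

[11] N. Agarwal, S. Kale and J. Zimmert. Efficient methods for online multiclass logistic regression. *ALT*, 2022.

[12] G. I. Shamir. Logistic regression regret: what's the catch? *COLT*, 2020.

[13] S. Bubeck. Convex optimization: algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.

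[14] E. Takimoto and M. Warmuth. The last-step minimax algorithm. *ALT*, 2000.

[15] J. Mourtada and S. Gaïffas. An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *JMLR*, 2022.

[16] S. Busuttil and Y. Kalnishkan. Online regression competitive with changing predictors. *ALT*, 2007.

[17] A. Jacobsen, A. Rudi, F. Orabona and N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. *NeurIPS*, 2025.

[18] E. Hazan, T. Koren and K. Levy. Logistic regression: tight bounds for stochastic and online optimization. *COLT*, 2014.

[19] Y.-J. Zhang, P. Zhao and M. Sugiyama. Non-stationary online learning for curved losses: improved dynamic regret via mixability. *ICML*, 2025.

[20] Y.-F. Xie, Y.-J. Zhang, P. Zhao and Z.-H. Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

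[21] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan and L. Zhang. From switching to dynamic regret: a simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.

[22] Y. Li et al. Dimension-optimal dynamic regret in exp-concave online learning. arXiv:2610.20187, 2026.

[23] S. Julier and J. Uhlmann. A new extension of the Kalman filter to nonlinear systems. *Proc. SPIE*, 1997.

[24] E. Challis and D. Barber. Gaussian Kullback–Leibler approximate inference. *JMLR*, 2013.

[25] S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

[26] R. Jézéquel, D. Ostrovskii and P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.

[27] A. Chernov and V. Vovk. Prediction with expert evaluators' advice. *ALT*, 2009.
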